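# P-Hardness of Strongly Regular Euclidean Distance Matrix Problems, with a Sharp Perturbation Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract** Guo, Qi and Zhang proved that the nearest Euclidean distance matrix problem and the convex stress minimization problem have strongly regular solutions when all weights and dissimilarities are positive. We establish a limit on the numerical consequences of this property. For both problems, it is P-hard to decide whether a given entry of the solution is close to 0 or close to 2. This holds with unit weights and with all dissimilarities within $n^{-1/2+\kappa}$ of one, where $n$ is the number of points and $\kappa>0$ is fixed. Hence, unless NC = P, no method whose iterations are computable in NC reaches even constant accuracy in polylogarithmically many iterations. The exponent $1/2$ is sharp: within radius $1/(50\sqrt n)$, an explicit method reaches accuracy $\varepsilon$ with $O(\log(n/\varepsilon))$ eigendecompositions. The main tool is a polynomial-size semidefinite relaxation of circuit evaluation in which gate errors add instead of multiplying.

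**Keywords** Euclidean distance matrices · strong regularity · stress minimization · P-hardness · error bounds

**Mathematics Subject Classification (2020)** 90C22 · 90C31 · 90C60 · 68Q17

## 1 Introduction

Perturbation analysis explains much of the success of algorithms for Euclidean distance matrix (EDM) optimization. Guo, Qi and Zhang [11] characterized strong regularity for this class and verified it for two nearest EDM problems. Their results account for the local quadratic convergence of the semismooth Newton method [20]. They also showed that an alternating direction method of multipliers (ADMM) converges to a strongly stable minimizer of the stress, and they asked for Newton and interior-point methods for that problem.

It is natural to hope for a global version of this theory, in which a suitably initialized and safeguarded method needs a number of iterations nearly independent of the number of points. We show that this would imply NC = P, that is, that every polynomial-time problem is solvable by uniform circuits of polynomial size and polylogarithmic depth. Below we state the two problems, give two examples, and describe the results.

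### 1.1 The Two Problems

Let $\mathcal S^n$ be the space of symmetric $n\times n$ matrices and let $J:=I-\frac1n\mathbf 1\mathbf 1^T$. The cone of matrices of squared Euclidean distances is
$$\mathcal D^n:=\{D\in\mathcal S^n:\ \operatorname{diag}(D)=0,\ -JDJ\succeq0\}.$$
Let $\Delta=(\delta_{ij})\in\mathcal S^n$ have zero diagonal and positive off-diagonal entries. With unit weights, problems (1.6) and (5.1) of [11] are
$$\text{(NEDM)}\qquad \min_{D\in\mathcal D^n}\ \frac12\sum_{i\ne j}(D_{ij}-\delta_{ij})^2,\tag{1.1}$$
$$\text{(Stress)}\qquad \min_{D\in\mathcal D^n}\ \frac12\sum_{i\ne j}\big(\sqrt{D_{ij}}-\delta_{ij}\big)^2.\tag{1.2}$$
Both objectives are coercive and strictly convex on $\mathcal D^n$, so each problem has a unique solution $\overline D$. The corresponding Karush–Kuhn–Tucker point is strongly regular [11, Props. 8 and 10].

We regard $\Delta$ as a perturbation of $E:=\mathbf 1\mathbf 1^T-I$, the EDM of a regular simplex, and measure its size by
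$$\theta(\Delta):=\max_{i\ne j}|\delta_{ij}-1|.$$

### 1.2 Two Motivating Examples

**(a) Very small perturbations.** If $\theta(\Delta)\le1/n$, then $\Delta-E$ has spectral norm at most one. Thus $-J\Delta J=J-J(\Delta-E)J\succeq0$, and $\Delta$ itself solves (1.1). We will determine the power of $n$ at which the two problems cease to be easy.

**(b) Error doubling.** The usual linear description of an AND gate with inputs $u,v$ and output $z$ is $\max\{0,u+v-1\}\le z\le\min\{u,v\}$. Inputs $1-\varepsilon$ permit the output $1-2\varepsilon$, so the error can grow exponentially with the depth of the circuit. This does no harm when the inequalities can be imposed exactly. Problems (1.1) and (1.2), however, have no constraints or weights at our disposal, and the solution of (1.1) is a nonexpansive function of the data. We therefore look for a stable description of a circuit.

### 1.3 Contribution

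Our first contribution is such a description. Theorem 1 gives a semidefinite relaxation of polynomial size in which the output error of an $N$-gate circuit is at most $1/N$ plus the sum of the gate residuals.

Our second and main contribution consists of two facts, each valid for both (1.1) and (1.2).

(i) For fixed $\kappa,\varepsilon\in(0,1/2)$, it is P-hard under logarithmic-space reductions to distinguish $\overline D_{12}\le\varepsilon$ from $\overline D_{12}\ge2-\varepsilon$, even when $\theta(\Delta)\le n^{-1/2+\kappa}$ (Theorem 2).

(ii) If $\theta(\Delta)\le1/(50\sqrt n)$, an explicit method with one eigendecomposition per iteration converges with ratio $1/2$ (Theorem 3).

Fact (i) yields a conditional iteration lower bound for all methods with parallelizable steps (Corollary 2).

We comment on earlier work. The hardness results for EDM completion in [7, 21] concern a prescribed embedding dimension, which makes the problem nonconvex. In convex optimization there are unconditional iteration lower bounds for particular methods, such as log-barrier methods [1] and ADMM [3], and for black-box oracles [2]. They do not address (1.1) or (1.2).

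Linear programming is P-hard [5]. So are its approximation with exactly imposed constraints [18, 22] and the exact solution of positive linear programs [24]. Those reductions use gate descriptions with the instability of Example (b). On the other hand, positive semidefinite programs in packing and covering form can be approximated in parallel time polynomial in $1/\varepsilon$ and the logarithm of the size [13].

The closest result we know is that of Kalai, Raz and Regev [16]. Using no-signaling proofs [17], they proved hardness of approximate linear optimization over a fixed polyhedron, by a reduction of quasi-polynomial size. We borrow from [17] the idea of controlling error growth through low-degree extensions. Positive semidefiniteness lets us add an expander-walk argument, which keeps the size polynomial. That argument is the Rozenman–Wigderson bias amplification (see [23], and [14] for an operator version). Moment relaxations with sparse Fourier support appear in [6], and sum-of-squares certificates for the distance of codes appear in [15].

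Section 2 proves the error bound, and Section 3 expresses it in terms of correlation matrices. Section 4 proves hardness. Section 5 gives the numerical consequences and the matching algorithm, and Section 6 concludes.

**Notation:** $\|\cdot\|$ is the Euclidean or Frobenius norm, $e_i$ is the $i$th unit vector, and $B_+$ is the projection of $B$ onto the positive semidefinite cone. Logarithms are to base 2, and "avg" is a uniform average. A sum of sets is the set of sums of their elements. We refer to [10] for P and (logspace-uniform) NC.

## 2 An Additive Error Bound for Circuits

### 2.1 Circuits and Pseudo-expectations

A *circuit* of size $N$ specifies indices $a(t),b(t)<t$ for $t=2,\dots,N$. Its *evaluation* is the vector $x\in\mathbb F_2^N$ with
$$x_1=1,\qquad x_t=\mathrm{NAND}(x_{a(t)},x_{b(t)}).$$
Computing $x_N$ is P-complete under logarithmic-space reductions [10]. By padding, we assume $N\ge16$.

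For $\alpha,y\in\mathbb F_2^N$ let $\chi_\alpha(y):=(-1)^{\alpha\cdot y}$. Writing $a=a(t)$ and $b=b(t)$, define the *residuals*
$$r_1:=2+2\chi_{e_1},\qquad r_t:=2\chi_{e_t}+1+\chi_{e_a}+\chi_{e_b}-\chi_{e_a+e_b}\quad(t\ge2).$$
Then $r_t(y)=0$ if $y$ obeys gate $t$, and $|r_t(y)|=4$ otherwise.

For $\mathcal T\subseteq\mathbb F_2^N$, let $\mathcal F(\mathcal T)$ be the real span of $\{\chi_\alpha:\alpha\in\mathcal T\}$.

**Definition 1** Let $0\in\mathcal T$. A *pseudo-expectation on $\mathcal T$* is a linear functional $L$ on the real functions on $\mathbb F_2^N$ such that $L(1)=1$ and $L(f^2)\ge0$ for all $f\in\mathcal F(\mathcal T)$.

The form $L(fg)$ is a semi-inner product on $\mathcal F(\mathcal T)$, with seminorm $\|f\|_L:=L(f^2)^{1/2}$. Since $\chi_\alpha^2=1$, we have $\|\chi_\alpha f\|_L=\|f\|_L$ whenever both functions lie in $\mathcal F(\mathcal T)$.

**Lemma 1** *Let $L$ be a pseudo-expectation on $\mathcal T$, and let $V$ be a subspace of $\mathbb F_2^N$ with $\mathcal T'+V\subseteq\mathcal T$. Let $f\in\mathcal F(\mathcal T')$ and $g\in\mathcal F(V)$. If $g\ge0$, then $L(gf^2)\ge0$. If $|g|\le1$, then $\|gf\|_L\le\|f\|_L$.*

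*Proof.* The space $\mathcal F(V)$ consists of all functions that are constant on cosets of $V^\perp$. If $g\ge0$, it therefore contains $\sqrt g$, and $\sqrt g\,f\in\mathcal F(\mathcal T)$. This gives the first claim. For the second, apply the first to $1-g^2$. □

### 2.2 The Support Set

Let $h:=\lceil\sqrt{\log N}\rceil$. Let $m$ be the least integer with $h^m\ge N$, and let $q$ be the least power of two with $q\ge16hm$. Then $m\le h^2\le4\log N$ and $q\le32h^3\le h^8$, so
$$q^m\le(hN)^8,\qquad q^h\le2^{8h^2}\le N^{32}.\tag{2.1}$$

Fix an $h$-element set $\mathbb A\subset\mathbb F_q$ and let $z_1,\dots,z_N$ be the first $N$ points of $\mathbb A^m$. For $0\le t\le N$ and $y\in\mathbb F_2^N$, let $P_{t,y}$ be the polynomial over $\mathbb F_q$ in $m$ variables, of degree less than $h$ in each, that equals $y_i$ at $z_i$ for $i\le t$ and vanishes on the rest of $\mathbb A^m$. It depends $\mathbb F_2$-linearly on $y$.

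For $(c,z)\in\mathbb F_q\times\mathbb F_q^m$, define $\beta_t(c,z)\in\mathbb F_2^N$ by
$$\beta_t(c,z)\cdot y=\operatorname{Tr}\big(cP_{t,y}(z)\big),$$
where $\operatorname{Tr}:\mathbb F_q\to\mathbb F_2$ is the field trace. For an axis-parallel line $\ell\subset\mathbb F_q^m$, put
$$V_{t,\ell}:=\operatorname{span}\{\beta_t(c,z):c\in\mathbb F_q,\ z\in\ell\}.$$
Fix distinct points $w_1,\dots,w_h\in\ell$. By interpolation on $\ell$, the space $V_{t,\ell}$ consists of the sums $\sum_{i=1}^h\beta_t(c_i,w_i)$ with $c_i\in\mathbb F_q$. In particular $|V_{t,\ell}|\le q^h$.

We use the following known fact, obtained by taking a fixed power of the Margulis–Gabber–Galil graphs [12, Sect. 8]. There is a constant $d$ such that, for every $p$, some undirected $d$-regular multigraph on $p^2$ vertices has a normalized adjacency matrix of norm at most $1/16$ on $\mathbf 1^\perp$. Neighbours in this graph are computable in space $O(\log p)$.

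Take this graph on the vertex set $(\mathbb F_q\times\mathbb F_q^m)^2$. For a vertex $u$, let $\beta_t(u)$ be the value of $\beta_t$ at the first component of $u$. Put $R:=\lceil\log(10N^2)\rceil$ and
$$\mathcal W_t:=\{\beta_t(u_1)+\dots+\beta_t(u_j):\ 0\le j\le R,\ \ u_1,\dots,u_j\text{ is a walk}\}.$$
Let $\mathcal G$ be the set of vectors with at most three nonzero coordinates. Our support set is
$$\mathcal T_N:=\bigcup_{t,\ell}\,(\mathcal W_t+V_{t,\ell}+\mathcal G).\tag{2.2}$$

It contains $\mathcal G$ and depends only on $N$. By (2.1), each element has a name of $O(\log N)$ bits, consisting of $t$, a walk, a line, the coefficients $c_i$ and an element of $\mathcal G$. Any coordinate of the element can be computed from its name in space $O(\log N)$ by Lagrange's formula. Hence $\mathcal T_N$ has polynomial size and can be listed, without repetitions, in logarithmic space.

### 2.3 The Error Bound

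Fix a circuit with evaluation $x$ and a pseudo-expectation $L$ on $\mathcal T_N$. Define
$$\xi_{t,u}(y):=\chi_{\beta_t(u)}(y+x),\qquad H_t:=\operatorname*{avg}_{\text{walks }u_1,\dots,u_R}\ \xi_{t,u_1}\cdots\xi_{t,u_R}.$$
The function $H_t$ will replace the indicator that $y$ and $x$ agree in their first $t$ coordinates. Since $\xi_{t,u}=\pm\chi_{\beta_t(u)}$, it lies in $\mathcal F(\mathcal W_t)$ whatever $x$ is. Moreover, $H_0=1$ and
$$H_t(y)=H_{t-1}(y)\quad\text{whenever }y_t=x_t,\tag{2.3}$$
because then $P_{t,y+x}=P_{t-1,y+x}$.

**Lemma 2** *Let $1\le a\le t$, and let $f\in\mathcal F(\mathcal W_t+\mathcal G)$ vanish whenever $y_a=x_a$. Then $\|(\operatorname{avg}_u\xi_{t,u})f\|_L\le\frac14\|f\|_L$.*

*Proof.* Let $Z_z(y)$ be the indicator of $P_{t,y+x}(z)=0$. It equals $\operatorname{avg}_c\chi_{\beta_t(c,z)}(y+x)$. Thus $\operatorname{avg}_u\xi_{t,u}=\operatorname{avg}_zZ_z$, and $Z_z\in\mathcal F(V_{t,\ell})$ for every axis-parallel line $\ell$ through $z$.

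If $P_{t,y+x}(z)\ne0$, then this polynomial has fewer than $h$ zeros on $\ell$. Hence, pointwise,
$$Z_z+\frac hq-\operatorname*{avg}_{z'\in\ell}Z_{z'}\ge0.$$
Lemma 1 gives
$$\operatorname*{avg}_{z'\in\ell}L(Z_{z'}f^2)\le L(Z_zf^2)+\frac hq\|f\|_L^2.$$
Start at $z=z_a$, where $Z_zf=0$, and average over the $m$ coordinates of $z$ one at a time. Using also the convexity of the squared seminorm, we obtain
$$\|(\operatorname{avg}_zZ_z)f\|_L^2\le\operatorname{avg}_zL(Z_zf^2)\le\frac{mh}q\|f\|_L^2\le\frac1{16}\|f\|_L^2.\qquad□$$

**Lemma 3** *Let $1\le a\le t$. Suppose that $g$ depends on at most three coordinates, that $|g|\le1$, and that $g$ vanishes whenever $y_a=x_a$. Then $\|gH_t\|_L\le2^{-R}$.*

*Proof.* Write $\xi_u:=\xi_{t,u}$. For each vertex $u$ define
$$f_{0,u}:=g,\qquad f_{j+1,u}:=\operatorname*{avg}_{v\text{ adjacent to }u}\xi_vf_{j,v}\quad(0\le j<R),$$
and let $\bar f_j:=\operatorname{avg}_uf_{j,u}$. Then $f_{j,u}$ is $g$ times the average of $\xi_{u_1}\cdots\xi_{u_j}$ over the walks $u_1,\dots,u_j,u$. In particular, $\bar f_R=gH_t$.

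All these functions belong to $\mathcal F(\mathcal W_t+\mathcal G)$ and vanish whenever $y_a=x_a$. Their products with any one $\xi_v$ belong to $\mathcal F(\mathcal T_N)$, so every seminorm below is defined. Put
$$\rho_j:=\|\bar f_j\|_L,\qquad\tau_j:=\big(\operatorname{avg}_u\|f_{j,u}-\bar f_j\|_L^2\big)^{1/2}.$$
Since the graph is regular,
$$\bar f_{j+1}=(\operatorname{avg}_u\xi_u)\bar f_j+\operatorname{avg}_u\xi_u(f_{j,u}-\bar f_j).$$
Lemma 2 therefore gives $\rho_{j+1}\le\rho_j/4+\tau_j$.

Next, apply the spectral bound of the graph to each coordinate of the family $(\xi_uf_{j,u})_u$, in an orthonormal basis of $\mathcal F(\mathcal T_N)$ modulo null vectors. This gives
$$\tau_{j+1}\le\tfrac1{16}\big(\operatorname{avg}_u\|\xi_uf_{j,u}\|_L^2\big)^{1/2}\le\tfrac1{16}(\rho_j+\tau_j).$$
Consequently $\rho_{j+1}+4\tau_{j+1}\le\frac12(\rho_j+4\tau_j)$. We have $\tau_0=0$, and $\rho_0\le1$ by Lemma 1. Hence $\rho_R\le2^{-R}$. □

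**Theorem 1** *For every circuit of size $N\ge16$ with evaluation $x$, and every pseudo-expectation $L$ on $\mathcal T_N$,*
$$\big\|1-(-1)^{x_N}\chi_{e_N}\big\|_L\le\frac1N+\sum_{t=1}^N\|r_t\|_L.$$

*Proof.* Let $t\ge2$, $a=a(t)$ and $b=b(t)$. Split the indicator of $y_t\ne x_t$ as $g_1+g_2+g_3$, according to the three cases
$$y_a\ne x_a;\qquad y_a=x_a,\ y_b\ne x_b;\qquad y_a=x_a,\ y_b=x_b.$$
For $t=1$, let $g_1=g_2=0$ and let $g_3$ be the whole indicator. By (2.3),
$$H_t-H_{t-1}=(g_1+g_2+g_3)(H_t-H_{t-1}).$$

Since $a,b\le t-1$, Lemma 3 bounds the seminorm of each of the four terms involving $g_1$ or $g_2$ by $2^{-R}$.

Where $g_3=1$, gate $t$ is violated. Thus $r_t^2/16-g_3^2$ is a nonnegative function of at most three coordinates, and Lemma 1 gives $\|g_3\|_L\le\|r_t\|_L/4$. As $H_t$ is an average of signed characters indexed by $\mathcal W_t$, we have $\|g_3H_t\|_L\le\|g_3\|_L$, and likewise for $H_{t-1}$. Summing over $t$ yields
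$$\|H_N-1\|_L\le4N2^{-R}+\frac12\sum_t\|r_t\|_L.$$

Finally, let $g$ be the indicator of $y_N\ne x_N$. By Lemmas 3 and 1,
$$\|g\|_L\le\|gH_N\|_L+\|g(1-H_N)\|_L\le2^{-R}+\|1-H_N\|_L.$$
The result follows because $2g=1-(-1)^{x_N}\chi_{e_N}$ and $(8N+2)2^{-R}\le1/N$. □

## 3 Reduction to Correlation Matrices

We now express Theorem 1 using only unit vectors and linear relations among them.

**Proposition 1** *From a circuit of size $N\ge16$ one can compute, in logarithmic space, an integer matrix $\Omega\succeq0$ of order $k\ge\max\{N,1000\}$ with $\operatorname{tr}\Omega\le36k$ and the following properties.*

*(a) There is $s\in\{\pm1\}^k$ with $\Omega s=0$.*

*(b) If $Y\succeq0$ satisfies $\max_i|Y_{ii}-1|\le k^{-12}$ and $\langle\Omega,Y\rangle\le k^{-12}$, then*
$$\big|\tfrac12(Y_{11}+Y_{22}-2Y_{12})-2x_N\big|\le1/N.$$

*Proof.* Let $\mathcal Q$ be the set of ordered quadruples $(\alpha,\beta,\gamma,\omega)\in\mathcal T_N^4$ with sum zero. Index the rows of $\Omega$ by $\mathcal T_N\cup\mathcal Q$, listing $0$ and $e_N$ first. Then $k\ge|\mathcal G|^2\ge\max\{N,1000\}$.

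Write $r_t=\sum_\alpha\hat r_t(\alpha)\chi_\alpha$. Define $\Omega$ by requiring, for the Gram matrix $Y$ of any vectors $v_i$, that
$$\langle\Omega,Y\rangle=\sum_{\mathcal Q}\big\|2v_{(\alpha,\beta,\gamma,\omega)}-v_\alpha-v_\beta-v_\gamma+v_\omega\big\|^2+\sum_{t=1}^N\Big\|\sum_\alpha\hat r_t(\alpha)v_\alpha\Big\|^2.\tag{3.1}$$
There are at most $k$ squares. In each, the coefficients are integers whose absolute values sum to at most 6. Hence $\operatorname{tr}\Omega\le36k$.

(a) Put $s_\alpha:=\chi_\alpha(x)$ and $s_{(\alpha,\beta,\gamma,\omega)}:=(s_\alpha+s_\beta+s_\gamma-s_\omega)/2$. The latter is $\pm1$ because $s_\alpha s_\beta s_\gamma s_\omega=1$. Every square in (3.1) vanishes at $v_i=s_i$, so $\Omega s=0$.

(b) Put $\eta:=k^{-6}$ and write $Y$ as the Gram matrix of vectors $v_i$. For each quadruple in $\mathcal Q$, both numbers $\|v_\alpha+v_\beta\pm(v_\gamma-v_\omega)\|$ are within $3\eta$ of 2. Their squares are therefore within $21\eta$ of 4. The sum of these two squares is
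$$2(Y_{\alpha\alpha}+Y_{\beta\beta}+Y_{\gamma\gamma}+Y_{\omega\omega})+4(Y_{\alpha\beta}-Y_{\gamma\omega}).$$
It follows that $|Y_{\alpha\beta}-Y_{\gamma\omega}|\le13\eta$ whenever $\alpha+\beta=\gamma+\omega$.

Let $Y_0$ be the principal submatrix of $Y$ on $\mathcal T_N$. Choose one entry of $Y_0$ for each nonzero value of $\alpha+\beta$. This gives a matrix $Y'$ with unit diagonal whose $(\alpha,\beta)$ entry depends only on $\alpha+\beta$ and differs from that of $Y_0$ by at most $13\eta$. With $\zeta:=13k\eta$,
$$Y_0\preceq Y'+\zeta I\preceq Y_0+2\zeta I.$$

Define $L(\chi_{\alpha+\beta}):=(Y'+\zeta I)_{\alpha\beta}/(1+\zeta)$, and let $L$ vanish on all other characters. Then $L$ is a pseudo-expectation on $\mathcal T_N$. For $f=\sum_{\alpha\in\mathcal T_N}c_\alpha\chi_\alpha$,
$$c^TY_0c\le(1+\zeta)\|f\|_L^2\le c^TY_0c+2\zeta\|c\|^2.\tag{3.2}$$
The second inequality gives
$$\|r_t\|_L^2\le\eta^2+72\zeta\le949k^{-5}\le N^{-4}.$$
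Theorem 1 and the first inequality in (3.2) now show that the first two vectors satisfy
$$\|v_1-(-1)^{x_N}v_2\|^2\le(1+\zeta)(2/N)^2\le5/N^2.$$
This proves the claim for $x_N=0$. For $x_N=1$, use $\|v_1-v_2\|^2=2Y_{11}+2Y_{22}-\|v_1+v_2\|^2$. □

As a by-product, linear optimization over correlation matrices is hard already at inverse-polynomial accuracy.

**Corollary 1** *For integer matrices $\Omega'\succeq0$ of order $k$ and trace at most $37k$, it is P-hard to distinguish whether $\min\{\langle\Omega',Y\rangle:Y\succeq0,\ \operatorname{diag}(Y)=\mathbf 1\}$ is zero or exceeds $k^{-12}$.*

*Proof.* Take $\Omega':=\Omega+(e_1-e_2)(e_1-e_2)^T$. If $x_N=0$, then $s_1=s_2$ and $ss^T$ has value zero. If $x_N=1$, a feasible matrix of value at most $k^{-12}$ would contradict (b). □

## 4 Hardness of the Two EDM Problems

Near a regular simplex, changing one squared distance from the centroid affects about $n$ terms of either objective. Changing one inner product affects only two. This imbalance will enforce the unit diagonal in Proposition 1. A Hadamard matrix will spread $\Omega$ over many entries, so that each dissimilarity changes very little.

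**Theorem 2** *Fix $\kappa,\varepsilon\in(0,1/2)$. From a circuit one can compute, in logarithmic space, a metric $\Delta$ on $n$ points, with rational entries of $O(\log n)$ bits and $\theta(\Delta)\le n^{-1/2+\kappa}$, such that the solutions of (1.1) and (1.2) both satisfy*
$$|\overline D_{12}-2x_N|\le\varepsilon.$$
*In particular, for either problem, distinguishing $\overline D_{12}\le\varepsilon$ from $\overline D_{12}\ge2-\varepsilon$ on such data is P-hard.*

*Proof.* Pad the circuit so that $N\ge\max\{16,1/\varepsilon\}$, and take $\Omega$, $k$ and $s$ from Proposition 1. The vector $s$ is used only in the analysis.

*Step 1: the data.* Put $C:=I-\Omega/(36k)$, so that $0\preceq C\preceq I$ and $Cs=s$. Let $M:=k^{16}$, and let $\nu$ be the least power of four with $\nu\ge k^{\lceil17/\kappa\rceil}$. For $\mu=(\mu_0,\mu')$ and $\lambda=(\lambda_0,\lambda')$ in $\mathbb F_2\times\mathbb F_2^{\log\nu}$, set
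$$K_{\mu\lambda}:=\frac{(-1)^{\mu_0+\lambda_0+\mu'\cdot\lambda'}}{2\sqrt\nu}.$$
The matrix $K$ is symmetric of order $2\nu$, and
$$K\mathbf 1=0,\qquad K^2=\frac12\begin{bmatrix}1&-1\\-1&1\end{bmatrix}\otimes I_\nu,\qquad K^3=K.$$
Let $n:=4k\nu$ and define
$$A:=\begin{bmatrix}0&C\otimes K\\C\otimes K&0\end{bmatrix},\qquad\Gamma:=M(J-A),\qquad\delta_{ij}:=1+\Gamma_{ij}\quad(i\ne j).$$
The points of the two halves are indexed by $(1,a,\mu)$ and $(2,a,\mu)$, with $1\le a\le k$.

Since $A\mathbf 1=0$ and $A\preceq I$, we have $\Gamma\succeq0$ and $\Gamma\mathbf 1=0$. Since $|C_{ab}|\le1$,
$$\theta(\Delta)\le\frac M{\sqrt\nu}=\frac{2k^{33/2}}{\sqrt n}\le n^{-1/2+\kappa}.$$
Also $M/\sqrt\nu\le1/k\le10^{-3}$, so $\Delta$ is a metric. For fixed $\kappa$, the order $n$ is polynomial in $N$, and the entries have $O(\log n)$ bits and are computable in logarithmic space.

*Step 2: a common form of the objectives.* For $D\in\mathcal D^n$, let $X:=-\frac12JDJ$. Then
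$$\sum_{i\ne j}(1-\delta_{ij})D_{ij}=-\langle\Gamma,D\rangle=2\langle\Gamma,X\rangle.$$
Expanding the squares shows that, up to additive constants, the objective of (1.1) and twice the objective of (1.2) equal $\Phi(D)+2\langle\Gamma,X\rangle$, where respectively
$$\Phi(D)=\frac12\sum_{i\ne j}(D_{ij}-1)^2\qquad\text{and}\qquad\Phi(D)=\sum_{i\ne j}\delta_{ij}\big(\sqrt{D_{ij}}-1\big)^2.$$
In both cases,
$$\frac12\sum_{i\ne j}\big(\sqrt{D_{ij}}-1\big)^2\le\Phi(D)\le\frac32\sum_{i\ne j}(D_{ij}-1)^2.\tag{4.1}$$

*Step 3: a comparison point.* The matrix
$$X^\circ:=\begin{bmatrix}ss^T\otimes K^2&ss^T\otimes K\\ss^T\otimes K&ss^T\otimes K^2\end{bmatrix}=\begin{bmatrix}s\otimes K^2\\s\otimes K\end{bmatrix}\begin{bmatrix}s\otimes K^2\\s\otimes K\end{bmatrix}^T$$
is positive semidefinite and has all diagonal entries equal to $1/2$. It satisfies $X^\circ\mathbf 1=0$ and $AX^\circ=X^\circ$, so $\Gamma X^\circ=0$. Its EDM is $D^\circ=\mathbf 1\mathbf 1^T-2X^\circ$.

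Since $\|X^\circ\|^2=4k^2\nu=kn$, inequality (4.1) gives $\Phi(D^\circ)\le6kn$. Let $\overline D$ solve either problem and put $\overline X:=-\frac12J\overline DJ$. Comparison with $D^\circ$ yields
$$\sum_{i\ne j}\Big(\sqrt{\overline D_{ij}}-1\Big)^2\le12kn,\qquad\langle I-A,\overline X\rangle\le\frac{3kn}M.\tag{4.2}$$

*Step 4: compression.* Define a positive semidefinite matrix $Y$ of order $k$ by
$$Y_{ab}:=\frac1\nu\sum_\mu\overline X_{(1,a,\mu),(1,b,\mu)}.$$
We check the two hypotheses of Proposition 1(b).

Put $F:=\overline D-E$. By $|t^2-1|\le(t-1)^2+2|t-1|$, the Cauchy–Schwarz inequality and (4.2),
$$\sum_{i,j}|F_{ij}|\le12kn+2n\sqrt{12kn}\le26nk\sqrt\nu.$$
We have $\overline X=\frac12J-\frac12JFJ$. As $F$ has zero diagonal,
$$(JFJ)_{ii}=-\frac2n\sum_jF_{ij}+\frac1{n^2}\sum_{j,l}F_{jl}.$$
Therefore
$$\sum_i\big|\overline X_{ii}-\tfrac12\big|\le\frac12+\frac3{2n}\sum_{i,j}|F_{ij}|\le40k\sqrt\nu,$$
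and so $|Y_{aa}-1|\le40k/\sqrt\nu\le k^{-12}$.

Next, completing the square and using $C^2\otimes K^2\preceq C\otimes I$ gives
$$I-A\succeq\begin{bmatrix}I-(C\otimes K)^2&0\\0&0\end{bmatrix}\succeq\frac1{36k}\begin{bmatrix}\Omega\otimes I&0\\0&0\end{bmatrix}.$$
With (4.2), this implies
$$\langle\Omega,Y\rangle\le\frac{36k}\nu\cdot\frac{3kn}M=\frac{432k^3}M\le k^{-12}.$$
Proposition 1(b) now reads
$$\Big|\operatorname{avg}_\mu\overline D_{(1,1,\mu),(1,2,\mu)}-2x_N\Big|\le\frac1N\le\varepsilon.\tag{4.3}$$

*Step 5: a single entry.* For any $\lambda=(\lambda_0,\lambda')$, the permutation
$$(1,a,\mu)\mapsto(1,a,\mu+\lambda),\qquad(2,a,\mu)\mapsto\big(2,a,(\mu_0+\lambda_0+\lambda'\cdot\mu',\ \mu')\big)$$
preserves $A$, and hence $\Delta$. By uniqueness it preserves $\overline D$. All terms of the average in (4.3) are therefore equal. Numbering $(1,1,0)$ and $(1,2,0)$ as the first two points completes the proof. □

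## 5 Numerical Implications

### 5.1 A Lower Bound on Iterations

**Definition 2** A *parallel iterative method* maintains a state of polynomially many bits. Its initialization, its update, and the map from the state to the current iterate $D^j$ are computable in NC.

Rational linear systems of polynomial order can be solved in NC [4]. The projection $B_+$ can also be computed to polynomially many bits in NC, by evaluating Newman's rational approximation of $|t|$ [19] at a scaled copy of $B$. Definition 2 thus admits finite-precision steps built from these operations, such as ADMM steps and Newton or interior-point steps in all $n(n-1)/2$ variables. It also admits any NC rule for choosing the starting point, the penalty, the step length or a preconditioner.

**Corollary 2** *Fix $\kappa\in(0,1/2)$. Suppose that a parallel iterative method for (1.1) or (1.2) satisfies*
$$|D^j_{12}-\overline D_{12}|\le0.9\qquad\text{for all }j\ge T(n)$$
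*on the instances of Theorem 2 with $\varepsilon=1/20$.*

*(a) If $T(n)=(\log n)^{O(1)}$, then NC = P.*

*(b) If $T(n)=n^{o(1)}$, then for every $\gamma>0$, every language in P has uniform circuits of polynomial size and depth $O(l^\gamma)$ on inputs of length $l$.*

*Proof.* For $j\ge T(n)$, we have $x_N=1$ exactly when $D^j_{12}>1$. Logarithmic-space reductions are computable in NC, and they turn an input of length $l$ into an instance with $n\le l^{O(1)}$. Compose the reduction with $j$ iterations and this comparison. For polynomially bounded $j$, the resulting circuit has polynomial size and depth $(j+1)(\log l)^{O(1)}$. Take $j$ polylogarithmic in (a), and a sufficiently large constant times $\lceil l^{\gamma/2}\rceil$ in (b). □

The case $T=0$ concerns warm starts. Unless NC = P, no NC procedure can always supply Newton's method with a point within Frobenius distance $0.9$ of the solution, although all these instances are strongly regular.

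### 5.2 Sharpness of the Exponent 1/2

For $S\in\mathcal S^n$, let $D(S)$ have zero diagonal and off-diagonal entries
$$D(S)_{ij}:=\delta_{ij}-S_{ij}\ \text{ for (1.1)},\qquad D(S)_{ij}:=\frac{\delta_{ij}^2}{(1+S_{ij}/2)^2}\ \text{ for (1.2)}.$$

**Algorithm 1** (multiplier iteration)

1. Set $S^0:=0$.
2. For $j=0,1,\dots$, set $D^j:=D(S^j)$ and $S^{j+1}:=\Psi(S^j)$, where $\Psi(S):=\big(J(D(S)+S)J\big)_+$.

For (1.1), this is a dual form of the projection method of [8, 9].

**Theorem 3** *Suppose that $\theta(\Delta)\le1/(50\sqrt n)$. For both (1.1) and (1.2), Algorithm 1 in exact arithmetic satisfies*
$$\|D^j-\overline D\|\le2^{-j}\sqrt n\qquad(j\ge0).$$
*Moreover, every off-diagonal entry of $\overline D$ lies in $[0.9,1.1]$.*

*Proof.* We show that $\Psi$ is a contraction of the closed set
$$\mathcal B:=\{S\in\mathcal S^n:\ \|Se_i\|\le1/4,\ |S_{il}|\le1/64\ \text{ for all }i,l\}.$$

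*Invariance.* Let $S\in\mathcal B$ and $F(S):=D(S)+S-E$. Then $F(S)_{ii}=S_{ii}$, and $F(S)_{il}=\psi_{il}(S_{il})$ for $i\ne l$, where $|\psi_{il}(0)|\le3\theta(\Delta)$. The derivative $\psi'_{il}(t)$ is zero for (1.1) and equals $1-\delta_{il}^2(1+t/2)^{-3}$ for (1.2). In either case $|\psi'_{il}(t)|\le1/10$ for $|t|\le1/64$. Each column of $F(S)$ thus has norm at most
$$\frac1{64}+\frac3{50}+\frac1{40}<\frac18.$$
The absolute values of the entries of $Je_i$ sum to at most 2. Hence $B:=JF(S)J$ satisfies
$$(B^2)_{ii}=\|Be_i\|^2\le1/16.\tag{5.1}$$
Since $JEJ=-J$ and $B\mathbf 1=0$,
$$\Psi(S)=(B-J)_+=\varphi(B),\qquad\varphi(t):=\max\{t-1,0\}.$$
Now $0\le\varphi(t)\le\min\{|t|,t^2/4\}$. By (5.1), the columns of $\varphi(B)$ have norm at most $1/4$, and its diagonal entries are at most $1/64$. Being positive semidefinite, it belongs to $\mathcal B$.

*Contraction.* Let $S,S'\in\mathcal B$. We change $F(S)$ into $F(S')$ in two stages. First replace the off-diagonal entries. Projection is nonexpansive, so $\varphi(B)$ changes by at most $\|S-S'\|/10$.

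Then move the diagonal along a segment, in the direction $w:=\operatorname{diag}(S'-S)$. Inequality (5.1) holds throughout, and $B$ moves in the direction $G:=J\operatorname{Diag}(w)J$. Let $Q$ be the spectral projector of the current $B$ for the eigenvalues greater than one. Then $QJ=Q$ and $Q\preceq B^2$.

Approximate $\varphi$ uniformly by smooth functions $\tilde\varphi$ that vanish on $(-\infty,1]$ and satisfy $0\le\tilde\varphi'\le1$. In an eigenbasis of $B$, the derivative of $\tilde\varphi(B)$ multiplies the entries of $G$ by divided differences of $\tilde\varphi$. These lie in $[0,1]$, and they vanish when both eigenvalues are at most one. The squared norm of the derivative is therefore at most
$$2\|QG\|^2\le2\|Q\operatorname{Diag}(w)\|^2=2\sum_iQ_{ii}w_i^2\le\|w\|^2/8.$$
Integrating and passing to the limit, we get
$$\|\Psi(S)-\Psi(S')\|\le\Big(\frac1{10}+\frac1{\sqrt8}\Big)\|S-S'\|\le\frac12\|S-S'\|.$$

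*Optimality.* Let $\overline S\in\mathcal B$ be the fixed point and put $D:=D(\overline S)$. Then $\overline S\succeq0$ and $\overline S\mathbf 1=0$, so $\overline S=(JDJ+\overline S)_+$. It follows that $-JDJ\succeq0$ and $\langle\overline S,D\rangle=0$.

Off the diagonal, the gradient of the objective at $D$ is $-\overline S$ for (1.1) and $-\overline S/4$ for (1.2). For every $D'\in\mathcal D^n$,
$$\langle-\overline S,D'-D\rangle=\langle\overline S,-JD'J\rangle\ge0.$$
By convexity, $D=\overline D$.

Finally, each entry of $D(\cdot)$ is a $1.1$-Lipschitz function of the corresponding entry of $S\in\mathcal B$, and $\|\overline S\|\le\sqrt n/4$. This gives the convergence estimate, as well as $|\overline D_{il}-1|\le3/50+1.1/64<0.1$ for $i\ne l$. □

## 6 Conclusion

Unless NC = P, the strong regularity established in [11] cannot be turned into a polylogarithmic iteration bound for any method with NC steps. This is so even for unit weights, nearly equilateral metric data and constant accuracy. Around the regular simplex, the transition from logarithmically many eigendecompositions to P-hardness occurs at perturbations of size $n^{-1/2}$, up to an arbitrarily small power of $n$. The result does not preclude Newton or interior-point methods with polynomial iteration counts, or fast convergence on typical data.

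Three questions remain. The first is whether hardness already holds at radius $n^{-1/2}(\log n)^{O(1)}$. The second is whether it persists when the solution is promised to have bounded embedding dimension, which our construction does not provide. The third concerns the size of the reduction, which is a polynomial of high degree. A much smaller reduction would give conditional iteration bounds with a useful explicit exponent.
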